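# A Non-Existence Result for Tikhonov Regularization of Real-Valued Phase Retrieval in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmann, Kaltenbacher, Pöschl and Scherzer illustrated their variational source condition by the recovery of a real-valued function in $L^p(\mathbb R)$ from its Fourier modulus. They minimized the Tikhonov functional over a compact set and suspected that such a restriction is unavoidable. We show that for $1<p<2$ it cannot simply be dropped. For every such $p$, every misfit exponent $s>1$ and every regularization parameter, we construct data and a reference element for which the functional has no real-valued minimizer. The data are smooth, compactly supported and arbitrarily close to a Gaussian. The reference element is a small multiple of a Fejér kernel. If the correction to the reference element is confined to a bounded window, minimizers exist, but their main pulse moves to infinity as the window grows. Minimizers always exist for $p=2$, and they are known to exist for generic reference elements, so the example cannot be extended in either of these directions.

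## 1 Introduction

We consider the phase retrieval equation

$$F(u):=|\hat u|=v,\qquad F:L^p_{\mathbb R}(\mathbb R)\to L^q_{\mathbb R}(\mathbb R),\qquad \frac1p+\frac1q=1,$$

and its regularization by minimizers of

$$\boxed{\mathcal T_\alpha(u):=\big\||\hat u|-v\big\|_q^s+\alpha\|u-u_0\|_p^2 .}\tag{1}$$

This is the first example in the paper [8], which introduced source conditions in the form of variational inequalities. The usual existence proofs for Tikhonov minimizers, going back to [6], require weak closedness or weak continuity of $F$. It is observed in [8, Section 5] that the Fourier modulus is not weakly continuous, and (1) is therefore minimized over a norm compact set. As noted there, such a set already regularizes the problem without any penalty.

A lack of weak continuity only obstructs one method of proof. For $p=2$, the case in which it is demonstrated in [8], minimizers of (1) in fact always exist (Remark 5.4). One might therefore hope to remove the compact set for all $p$. This paper has three objectives:

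1. We prove that this is impossible for every $p\in(1,2)$. Given $s>1$ and $\alpha>0$, there are $v$ and $u_0$ for which (1) has no minimizer on $L^p_{\mathbb R}(\mathbb R)$ (Theorem 5.2). Hence no choice of topologies makes the assumptions of [8] hold on the whole space for all data and reference elements.

2. We show that the failure persists under small changes of $\alpha$, and under $C^2$-small changes of $v$ which keep it even and nonnegative and do not enlarge its support.

3. We describe how the failure appears in a bounded window. For our data, the reconstruction does not settle down as the window grows (Corollary 5.3).

The mechanism is as follows. If $v$ is nearly Gaussian and $u_0$ is small, a minimizer must be close to a Gaussian pulse at some position $N$. The pulse interferes with $u_0$ and produces fringes in $|\hat u|$. We arrange that the fringes cost more at every finite $N$ than in the limit $N\to\infty$. The excess is only of order $N^{-2}$, so the pulse must be controlled uniformly in $N$. This in turn requires keeping $\hat u$ away from the singularity of the modulus, which is the purpose of Sections 3 and 4.

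## 2 Notation and Assumptions

**Assumption 2.1.** *The numbers $1<p<2$, $q=p/(p-1)$, $1<s<\infty$ and $\alpha_0>0$ are fixed.*

Constants $C$ depend only on these numbers. All minimizations are over real-valued functions, and elements of $L^p(I)$ are extended by zero outside the interval $I$. We write

$$e_h(x)=e^{-2\pi ihx},\qquad \hat u(\xi)=\int e_\xi u\,dx,\qquad \Delta_hg=g(\cdot+h)-g .$$

Thus $\Delta_h\hat u$ is the Fourier transform of $(e_h-1)u$. Let

$$G(x)=e^{-\pi x^2},\qquad K_M(x)=\frac1M\Big(\frac{\sin(\pi x/M)}{\pi x/M}\Big)^2,\qquad \tau_M(\xi)=(1-M|\xi|)_+ .$$

Then $\hat G=G$ and $\hat K_M=\tau_M$.

We use two known results on the Hausdorff–Young inequality.

- Beckner [2]: $\|\hat w\|_q\le A_p\|w\|_p$ with $A_p=p^{1/(2p)}q^{-1/(2q)}$. Equality holds for the Gaussians $a\exp(-bx^2+dx)$, where $b>0$ and $a,d\in\mathbb C$.
- Christ [4, Proposition 1.4], building on Lieb [9]: if $\|\hat w_n\|_q/\|w_n\|_p\to A_p$, then there are such Gaussians $g_n$ with $\|w_n-g_n\|_p/\|w_n\|_p\to0$.

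Define

$$T_v(w):=\big\||\hat w|-v\big\|_q^s+\alpha_0\|w\|_p^2,\qquad \varphi(y):=\min_{x\in\mathbb R}\big(|y-x|^s+\alpha_0A_p^{-2}x^2\big).$$

For $y=y_0:=\|G\|_q$ the minimum is attained at a unique point $x=cy_0$, where $0<c<1$. The letter $c$ always denotes this number. The Moreau envelope $\varphi$ is continuously differentiable, and $\varphi'(y_0)=s((1-c)y_0)^{s-1}$. The triangle inequality and Beckner's inequality give

$$T_v(w)\ge\varphi(\|v\|_q),\qquad T_G(cG)=\varphi(y_0).\tag{2}$$

Put $\mathcal G:=\{\pm cG(\cdot-N):N\in\mathbb R\}$.

**Lemma 2.2.** *If $T_G(w_n)\to\varphi(y_0)$, then $\operatorname{dist}_{L^p}(w_n,\mathcal G)\to0$.*

*Proof.* Asymptotic equality in (2) implies that $\|\hat w_n\|_q$ and $A_p\|w_n\|_p$ tend to $cy_0$, and that $\|G-|\hat w_n|\|_q\to(1-c)y_0$. By uniform convexity, $|\hat w_n|\to cG$ in $L^q$.

Take Gaussians $g_n$ with $\|w_n-g_n\|_p\to0$, and write $\hat g_n=\zeta_ne_{N_n}|\hat g_n|$ with $|\zeta_n|=1$. Since $|\hat g_n|\to cG$, its height, width and centre converge to those of $cG$. Hence $w_n(\cdot+N_n)-\zeta_ncG\to0$ in $L^p$. As $w_n$ is real, $\operatorname{Im}\zeta_n\to0$. □

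For $X=(z,v)\in\mathbb C\times\mathbb R$ let

$$H(X):=\big||z|-v\big|^q,\qquad \Lambda(X):=\nabla_zH(X)\in\mathbb C,\qquad \mathcal C:=\{X:|z|\ge c|v|/8\},$$

with $\Lambda(0,v):=0$. For $X\in\mathcal C$ and arbitrary $Y$ we have

$$|\Lambda(X+Y)-\Lambda(X)|\le C(|X|+|Y|)^{q-2}|Y|,\tag{3}$$

$$|H(X+Y)-H(X)-DH(X)Y|\le C(|X|+|Y|)^{q-2}|Y|^2 .\tag{4}$$

Indeed, $H$ is homogeneous of degree $q>2$ and is $C^2$ where $z\neq0$. This proves both estimates for $|Y|\le|z|/2$. Otherwise $|X|\le C|Y|$, and the terms can be bounded separately.

**Lemma 2.3.** *For every $C_1>0$ there are $\eta_0,C_2>0$ with the following property. Let $v$ be even with $0\le v\le1$, let $a(-\xi)=\overline{a(\xi)}$, and let $w$ minimize*

$$\big\||\hat w+a|-v\big\|_q^s+\alpha\|w\|_p^2$$

*over $L^p(I)$, where $I$ is an interval, possibly $\mathbb R$. Assume that $\|w-cG\|_p$, $\|v-G\|_q$, $\|a\|_q$ and $|\alpha-\alpha_0|$ are at most $\eta_0$. Define $f\in L^q$ by $\hat f=\Lambda(\hat w+a,v)\in L^p$. Then*

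$$|w|\le C|f|^{q-1}.\tag{5}$$

*Moreover, if $\|\Delta_h\hat f\|_p\le C_1(\|\Delta_h\hat w\|_q+\gamma)$ for some $h$ and some $\gamma\ge0$, then*

$$\|(e_h-1)f\|_q+\|(e_h-1)w\|_p\le C_2(|h|+\gamma).\tag{6}$$

*Proof.* Put $z=\hat w+a$ and let $\psi\in L^p(I)$ be real. The right derivative of $H(z+t\hat\psi,v)$ at $t=0$ equals $\operatorname{Re}(\overline{\hat f}\hat\psi)$ where $z\ne0$, and it is nonpositive where $z=0$. The function $f$ is real. Testing minimality with $\pm\psi$ therefore gives

$$\frac sq\big\||z|-v\big\|_q^{s-q}f+2\alpha\|w\|_p^{2-p}|w|^{p-2}w=0\quad\text{on }I .$$

For small $\eta_0$ both coefficients are bounded above and away from zero, which proves (5).

In particular $|w|\le C|w|^{2-p}|f|$. For every $R>0$, Hölder's inequality yields

$$\|(e_h-1)w\|_p\le CR|h|+C\|w\|_{L^p(|x|>R)}^{2-p}\|(e_h-1)f\|_q .$$

By the Hausdorff–Young inequality and the hypothesis,

$$\|(e_h-1)f\|_q\le C_1\big(\|(e_h-1)w\|_p+\gamma\big).$$

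Choose $R$ large and $\eta_0$ small so that $CC_1\|w\|_{L^p(|x|>R)}^{2-p}\le1/2$. Combining the two estimates gives (6). □

In all applications below, $C_1$ depends only on $p,s,\alpha_0$.

## 3 Construction of the Data

We need compactly supported data near $G$ such that the Fourier transforms of almost minimizers stay away from zero where the data are positive. We obtain them by optimizing over the data as well.

**Proposition 3.1.** *For every sufficiently small $\eta>0$ there are $t_0>0$ and an even, compactly supported $v_0\in W^{1,q}(\mathbb R)$ with*

$$0\le v_0\le G,\qquad \|v_0-G\|_q\le\eta,\qquad \|v_0'\|_q\le C,$$

*such that every minimizing sequence $(w_n)$ of $T_{v_0}$ satisfies $\operatorname{dist}_{L^p}(w_n,\mathcal G)\le\eta$ for large $n$ and $|E(w_n)|\to0$. Here*

$$E(w):=\Big\{\xi:\ v_0(\xi)>0,\ \ |\hat w(\xi)|<\frac c4v_0(\xi)+t_0\Big\}.$$

*Proof.* **Step 1: A joint functional.** Put

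$$\lambda(w,v):=\frac sq\big\||\hat w|-v\big\|_q^{s-q},\qquad \kappa(w,v):=\lambda(w,v)^{-1/(q-1)},$$

and let $\kappa_0:=\kappa(cG,G)$ and $\nu:=(1-c/2)/\kappa_0$. Then

$$\varphi'(y_0)=q\big((1-c)y_0/\kappa_0\big)^{q-1}<q(\nu y_0)^{q-1}.$$

Hence $\varphi(y)-\nu^{q-1}y^q$ is strictly decreasing on some interval $[y_1,y_0]$ with $0<y_1<y_0$.

Let $\mathcal V$ consist of the even functions $v$ with $0\le v\le G$ and $\|v\|_q\ge y_1$. For $0\le t\le1$ define on $L^p\times\mathcal V$

$$\mathcal J_t(w,v):=T_v(w)+\int P_t(v)\,d\xi,\qquad P_t(y):=\frac{t^q-|\nu y-t|^q}{\nu}.$$

Since $|P_t(y)-P_0(y)|\le Cty$ on $[0,1]$, we have $|\mathcal J_t-\mathcal J_0|\le Ct$. By (2), every minimizing sequence of $\mathcal J_0$ has $\|v\|_q\to y_0$. As $(G-v)^q\le G^q-v^q$, it follows that $v\to G$ in $L^q$, and Lemma 2.2 applies.

Call a pair *low* if $\mathcal J_t(w,v)\le\inf\mathcal J_t+t$. We can now fix $t\in(0,\eta]$ such that all low pairs satisfy

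$$\operatorname{dist}_{L^p}(w,\mathcal G)\le\eta,\qquad\|v-G\|_q\le\eta .\tag{7}$$

For small $\eta$, the number $\kappa=\kappa(w,v)$ then satisfies

$$\kappa\ge\kappa_0/2,\qquad c/3\le1-\kappa\nu\le2c/3 .\tag{8}$$

Put $t_0:=\kappa_0t/2$ and

$$V(w,\kappa):=\min\Big\{G,\ \frac{(|\hat w|-\kappa t)_+}{1-\kappa\nu}\Big\}.$$

By (7) and (8), $V\to G$ in $L^q$ as $\eta\to0$, uniformly over low pairs. We may therefore assume that $\|\min\{v,V\}\|_q\ge y_1$.

**Step 2: The form of almost optimal data.** Let $(w,v)$ be low, and put $D:=\mathcal J_t(w,v)-\inf_{\mathcal V}\mathcal J_t(w,\cdot)$. We claim that

$$\|v-V(w,\kappa(w,v))\|_q^q\le C(k^{-1}+kD)\qquad\text{for all }k\in\mathbb N.\tag{9}$$

Fix $\xi$ and consider $\ell(y):=\lambda\big||\hat w|-y\big|^q+P_t(y)$. With $J(y):=|y|^{q-2}y$,

$$\ell'(y)=q\lambda\big[J(y-|\hat w|)-J(\kappa\nu y-\kappa t)\big].$$

The two arguments of $J$ differ by $(1-\kappa\nu)(y-y^*)$, where $y^*=(|\hat w|-\kappa t)/(1-\kappa\nu)$. The value $V$ is the projection of $y^*$ onto $[0,G]$. Since $J$ is increasing and $|J(a)-J(b)|\ge2^{2-q}|a-b|^{q-1}$, we obtain

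$$g:=\ell(v)-\ell(V)\ge|v-V|^q/C .$$

Divide $\mathbb R$ into $k$ symmetric sets carrying equal shares of $\int(|\hat w|+G)^q$. One of them carries at least $1/k$ of $\int g$. Replacing $v$ by $V$ on this set is admissible and changes $\int H(\hat w,v)$ by at most $C/k$. Taylor expansion of the power $s/q$ gives $-D\le-k^{-1}\int g+Ck^{-2}$, which proves (9).

**Step 3: Minimization in a window.** For large $n$, a minimizing sequence of $\mathcal J_t$ on $L^p(-n,n)\times\mathcal V$ is eventually low and has $D\to0$. Pass to a subsequence along which $w\rightharpoonup w^{(n)}$ and $\kappa\to\kappa_n$. The Fourier transforms converge pointwise. By (9) and dominated convergence, the data converge in $L^q$ to $v^{(n)}:=V(w^{(n)},\kappa_n)$. Fatou's lemma for the misfit and dominated convergence for $P_t$ show that $(w^{(n)},v^{(n)})$ is a minimizer.

After a translation and a change of sign, $\|w^{(n)}-cG\|_p\le2\eta$. By (8),

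$$|\hat w^{(n)}|\ge\frac c3v^{(n)}+t_0\ \text{ on }\{v^{(n)}>0\},\qquad |\Delta_hv^{(n)}|\le|\Delta_hG|+\frac3c|\Delta_h\hat w^{(n)}| .\tag{10}$$

Thus $(\hat w^{(n)},v^{(n)})$ takes values in $\mathcal C$. By (3) and Hölder's inequality, Lemma 2.3 applies with $a=0$ and $\gamma=|h|$. It gives $\|\Delta_h\hat w^{(n)}\|_q\le C|h|$. Consequently $\hat w^{(n)}$ and $v^{(n)}$ are bounded by $C$ in $W^{1,q}$.

**Step 4: The limit.** A subsequence of $(v^{(n)})$ converges uniformly and in $L^q$ to some $v_0\in\mathcal V$. This function has the asserted bounds and satisfies $\inf_w\mathcal J_t(w,v_0)=\inf\mathcal J_t$.

By Sobolev embedding, $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|\hat w^{(n)}|^q\le C$. By (10), the set $\{v^{(n)}>0\}$ meets at most $Ct_0^{-q}$ of these intervals. The same is then true of $\{v_0>0\}$, so $v_0$ has compact support.

If $(w_n)$ is a minimizing sequence of $T_{v_0}$, the pairs $(w_n,v_0)$ are eventually low and have $D\to0$. The first assertion about $(w_n)$ follows from (7). On $E(w_n)$ we have $V\le\frac34v_0$ by (8), so (9) gives $\int_{E(w_n)}v_0^q\to0$. Since $\{v_0>0\}$ has finite measure, $|E(w_n)|\to0$. □

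Interpolation gives $\|v_0-G\|_\infty\le C\eta^{1/p}$, so we may assume that $v_0(0)>c$. We now smooth $v_0$ and lower it to the value $c$ near the origin.

Let $\tilde v_j$ be an even mollification of $(v_0-2/j)_+$, with radius at most $1/j$ and so small that $0\le\tilde v_j\le(v_0-1/j)_+$. Fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put

$$v_j(\xi):=(1-\chi(j\xi))\,\tilde v_j(\xi)+c\,\chi(j\xi).$$

Then $v_j\in C_c^\infty$ and $v_j\to v_0$ in $L^q$. For large $j$ we have $v_j<v_0$ on $\operatorname{supp}v_j$, and

$$\|\Delta_hv_j\|_q\le C\min\{|h|^{1/q},\,j^{1/p}|h|\}.\tag{11}$$

## 4 Regularity of Minimizers

**Assumption 4.1.** *Let $0<\varepsilon\le c^2/8$, let $v_0$ be given by Proposition 3.1, and let $j\in\mathbb N$.*

1. *The function $v\in C^2$ is even, $0\le v\le v_0$, and $\|v-v_j\|_{C^2}+\|v-v_j\|_{W^{1,q}}\le1/j$.*
2. *$|\alpha-\alpha_0|\le1/j$, and $u_0=\varepsilon K_M$ with $M\ge2j$.*
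3. *The function $u$ minimizes (1) over $u_0+L^p(-L,L)$, where $j\le L\le\infty$.*

Constants $C_j$ may also depend on $\varepsilon,\eta,j$. They do not depend on $v,\alpha,M,L$ or $u$.

**Proposition 4.2.** *Let Assumption 4.1 hold, with $\eta$ sufficiently small in terms of $\varepsilon$, and $j$ sufficiently large in terms of both. Then $u=u_0+\sigma w(\cdot-N)$ with $\sigma=\pm1$, $N\in\mathbb R$ and $\|w-cG\|_p\le2\eta$. Define*

$$b:=\sigma\varepsilon\tau_M,\qquad z(\xi):=\hat w(\xi)+e^{2\pi iN\xi}b(\xi),\qquad \hat f:=\Lambda(z,v),$$

*so that $|z|=|\hat u|$. Then:*

1. *$w\in L^1$ and $\|\hat w-cG\|_\infty\le\varepsilon^2$.*
2. *$(z,v)\in\mathcal C$ everywhere.*
3. *For all $h$,*

$$\|(e_h-1)f\|_q+\|(e_h-1)w\|_p\le C_j\big(M^{1/q}|h|+|e^{2\pi iNh}-1|\big).\tag{12}$$

*Proof.* As $j\to\infty$, the functionals $\mathcal T_\alpha(u_0+\cdot)$ converge to $T_{v_0}$ uniformly on bounded sets, and $L\to\infty$. Hence any choice of the functions $u-u_0$ forms a minimizing sequence of $T_{v_0}$. Proposition 3.1 gives the representation of $u$ and shows that $|E(w)|\to0$, uniformly over these choices.

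Let

$$B:=\{|z|<cv/8\},\qquad\beta:=|B| .$$

For large $j$ we have $v_0\ge c$ on $\operatorname{supp}b$, and so $|b|\le cv_0/8$. Therefore

$$v_0>0\quad\text{and}\quad|\hat w|<cv_0/4\qquad\text{on }B.\tag{13}$$

Thus $B\subset E(w)$ and $\beta\to0$. The main task is to show that $\beta=0$ for large $j$.

**Step 1: A difference estimate.** Estimate (3) applies to $\Delta_h\hat f(\xi)$ unless both $\xi$ and $\xi+h$ lie in $B$. In that case $|\Delta_h\hat f(\xi)|\le2q$. Hence

$$\|\Delta_h\hat f\|_p\le C\big(\|\Delta_hz\|_q+\|\Delta_hv\|_q+\beta^{1/p}\big).$$

Define

$$\omega(h):=\min\{|h|^{1/q},M^{1/p}|h|\}+M^{-1/q}|e^{2\pi iNh}-1| .$$

By (11) and the explicit form of $b$, both $\|\Delta_hv\|_q$ and $\|\Delta_h(z-\hat w)\|_q$ are at most $C\omega(h)$. Lemma 2.3 gives

$$\|(e_h-1)f\|_q+\|(e_h-1)w\|_p\le C\big(\omega(h)+\beta^{1/p}\big),\qquad|h|\le1 .\tag{14}$$

**Step 2: Concentration on sets of controlled measure.** For each $m\ge1$ there is a set $\mathcal B_m\subset[-1,1]$ such that

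$$|\mathcal B_m|\ge\frac1{4m},\qquad\omega\le Cm^{-1/q}\ \text{ on }\mathcal B_m .$$

For $m\le M$ take $[0,1/m]$. For $m>M$ put $k=\lceil\sqrt{m/M}\,\rceil$ and take the Bohr set

$$\mathcal B_m=\{h:\ |h|\le1/(kM),\ \operatorname{dist}(Nh,\mathbb Z)\le1/k\}.$$

Divide $\mathbb R/\mathbb Z$ into $k$ equal arcs. The preimage of one of them under $h\mapsto Nh$ occupies at least $1/k$ of $[0,1/(kM)]$, and a translate of this part lies in $\mathcal B_m$. Thus $|\mathcal B_m|\ge1/(k^2M)$. Since $q>2$, we also have $\omega\le CM^{-1/q}/k\le Cm^{-1/q}$ on $\mathcal B_m$.

Let $\psi_m(x)$ be the mean of $e_h(x)$ over $h\in\mathcal B_m$, and put $\Omega_m:=\{|\psi_m|>1/2\}$. Plancherel's theorem gives $|\Omega_m|\le16m$. Outside $\Omega_m$ we have $|f|\le2|(\psi_m-1)f|$. Averaging (14) and using (5), we find

$$\|w\|_{L^p(\mathbb R\setminus\Omega_m)}\le C\big(m^{-1/q}+\beta^{1/p}\big)^{q-1}\le Cm^{-1/p}\qquad\text{if }m\le\beta^{1-q}.\tag{15}$$

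For $\beta=0$ there is no restriction on $m$.

Now let $m$ run through the powers of two allowed in (15). By taking unions, we may assume that the sets $\Omega_m$ increase and that $|\Omega_m|\le32m$. Let $\Omega$ be their union, and put $\Omega_m:=\Omega$ for all larger powers of two. Write $w=w'+w''$ with $w':=w\mathbf 1_\Omega$. By (15),

$$\|\hat w''\|_q^q\le C\beta^{(q-1)^2}.\tag{16}$$

Apply Hölder's inequality on the sets $\Omega_{2m}\setminus\Omega_m$ and sum the resulting geometric series. This shows that $w'\in L^1$ and

$$\|w'\|_{L^1(\mathbb R\setminus\Omega_m)}\le Cm^{1/q-1/p}.$$

Put $\gamma=|h|^{1/q}+M^{-1/q}+\beta^{1/p}$. By (14),

$$\|(e_h-1)w'\|_1\le C\big(m^{1/q}\gamma+m^{1/q-1/p}\big).$$

Choosing $m$ comparable to $\gamma^{-p}$ yields

$$\|\Delta_h\hat w'\|_\infty\le C\big(|h|^{1/q}+M^{-1/q}+\beta^{1/p}\big)^{2-p},\qquad|h|\le1.\tag{17}$$

**Step 3: The set $B$ is null.** By (17) there is $h_0>0$, independent of $j$, such that

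$$|\Delta_h\hat w'|\le t_0/4,\qquad|\Delta_hv_0|\le t_0/4$$

for $|h|\le h_0$ and large $j$. Suppose that $\beta>0$, and put $\Xi:=\{|\hat w''|>t_0/4\}$. Since $(q-1)^2>1$, estimate (16) gives $|\Xi|<\beta$ for large $j$.

Choose $\xi_0\in B\setminus\Xi$. By (13), $|\hat w'(\xi_0)|<cv_0(\xi_0)/4+t_0/4$. Consequently $|\hat w|<cv_0/4+t_0$ on $[\xi_0-h_0,\xi_0+h_0]\setminus\Xi$. It follows that

$$\big|[\xi_0-h_0,\xi_0+h_0]\cap\{v_0>0\}\big|\le|E(w)|+\beta .$$

The left-hand side is a continuous positive function of $\xi_0$ on the compact set $\operatorname{supp}v_0$. The right-hand side tends to zero as $j\to\infty$. Hence $\beta=0$ for large $j$.

**Step 4: Conclusion.** We now have $w=w'\in L^1$. The set $B$ is open and null, hence empty, which proves assertion 2.

We know that $\|\hat w-cG\|_q\le2\eta$. Averaging over an interval of length $\eta$ and using (17) gives

$$\|\hat w-cG\|_\infty\le C(\eta^{1/q}+M^{-1/q})^{2-p}+C\eta^{1/p}.$$

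Since $C$ does not depend on $\eta$, assertion 1 follows.

Finally, $z$ and $v$ are bounded, so (3) gives

$$\|\Delta_h\hat f\|_p\le C\big(\|\Delta_h\hat w\|_q+\|\Delta_hv\|_q+\|\Delta_h(z-\hat w)\|_p\big).$$

We have $\|v'\|_q\le C_j$, $\|b\|_p\le C$ and $\|b'\|_p\le CM^{1/q}$. Thus (12) follows from Lemma 2.3. □

## 5 The Non-Existence Result

The following lemma measures the excess cost of the fringes at a finite distance.

**Lemma 5.1.** *Let $\mu:=\int_0^1|\cos2\pi\theta|^q\,d\theta$ and*

$$Q(y):=\int_{-1}^1(1-|\xi|)^q\big(|\cos2\pi y\xi|^q-\mu\big)\,d\xi .$$

*There is $c_Q>0$ such that $c_Q\le(1+y^2)Q(y)\le C$ for all $y\in\mathbb R$.*

*Proof.* Let $g''(\theta)=|\cos2\pi\theta|^q-\mu$ with $g(0)=g'(0)=0$. Then $g$ is even and has period $1/2$. On $[0,1/4]$ the function $g''$ is strictly decreasing with mean zero, so $g'>0$ on $(0,1/4)$. Hence $g>0$ outside $\frac12\mathbb Z$. Two integrations by parts give

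$$y^2Q(y)=2q(q-1)\int_0^1(1-\xi)^{q-2}g(y\xi)\,d\xi .$$

This is positive for $y\neq0$ and tends to $2q\int_0^1g>0$ as $|y|\to\infty$. Moreover, $Q$ is continuous and $Q(0)>0$. □

**Theorem 5.2. (Non-Existence)** *Let $1<p<2$, $1<s<\infty$, $\alpha_0>0$ and $\delta>0$. There are $\varepsilon,M_0,r>0$ and an even, nonnegative $v^\delta\in C_c^\infty(\mathbb R)$ with $\|v^\delta-G\|_q\le\delta$ such that the functional (1) has no minimizer on $L^p_{\mathbb R}(\mathbb R)$ whenever*

- *$u_0=\varepsilon K_M$ with $M\ge M_0$,*
- *$|\alpha-\alpha_0|\le r$, and*
- *$v\in C^2$ is even and nonnegative, $\operatorname{supp}v\subset\operatorname{supp}v^\delta$, and $\|v-v^\delta\|_{C^2}\le r$.*

*Proof.* We choose $\varepsilon,\eta,j,M_0$ in this order and put $v^\delta:=v_j$. For small $\eta$ and large $j$ we have $\|v_j-G\|_q\le2\eta\le\delta$. Since $v_j<v_0$ on $\operatorname{supp}v_j$, items 1 and 2 of Assumption 4.1 hold if $r$ is small and $M_0\ge2j$.

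Suppose that $u$ is a minimizer, and apply Proposition 4.2 with $L=\infty$. We construct a function with the same penalty and a strictly smaller value of

$$\mathcal S(u):=\big\||\hat u|-v\big\|_q^q .$$

For large $j$ we have $|\hat w-c|\le2\varepsilon^2$ and $|v-c|\le\varepsilon^2$ on $I:=[-2/M,2/M]$. For $\xi\in I$ and $\theta\in\mathbb R$, the function

$$t\mapsto\varepsilon^{-1}\big(|\hat w(\xi)+\sigma\varepsilon te^{2\pi i\theta}|-v(\xi)\big)$$

therefore differs from $\sigma t\cos2\pi\theta$ by at most $C\varepsilon$ in $C^2[0,1]$. Since $|\cdot|^q$ is $C^2$,

$$H\big(\hat w(\xi)+\sigma\varepsilon te^{2\pi i\theta},v(\xi)\big)=\varepsilon^q\big(t^q|\cos2\pi\theta|^q+R_{\xi,\theta}(t)\big).\tag{18}$$

Here $\|R_{\xi,\theta}\|_{C^2[0,1]}\le\rho(\varepsilon)$, where the function $\rho$ depends only on $p,s,\alpha_0$ and tends to zero as $\varepsilon\to0$.

**Case $|N|\le M$.** Put $u_n:=u_0+\sigma w(\cdot-n)$. The penalty is unchanged, and $|\hat u_n|=|\hat u|$ outside $[-1/M,1/M]$. By (18) with $t=\tau_M(\xi)$,

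$$\mathcal S(u_n)-\mathcal S(u)\le\frac{\varepsilon^q}M\big(Q(n/M)-Q(N/M)+4\rho(\varepsilon)\big).$$

By Lemma 5.1 this is negative for large $n$, provided that $\rho(\varepsilon)<c_Q/8$.

**Case $|N|>M$.** By reflection we may assume that $N>M$. Write $x=kN+d(x)$ with $k\in\mathbb Z$ and $-N/2\le d(x)<N/2$. Since $|e_{1/N}-1|\ge4|d|/N$, estimate (12) with $h=1/N$ gives

$$\|d\,f\|_q+\|d\,w\|_p\le C_jM^{1/q}.\tag{19}$$

We cut $w$ into cells and move them apart. Let $w_k:=w(\cdot+kN)\mathbf 1_{[-N/2,N/2)}$ and, for $n\ge N$,

$$u_n:=u_0+\sigma\sum_{k\in\mathbb Z}w_k(\cdot-(k+1)n).$$

The summands are real and have disjoint supports, so the penalty is again unchanged. With $W(\xi,\theta):=\sum_k\hat w_k(\xi)e^{-2\pi ik\theta}$ we have

$$|\hat u_n(\xi)|=|W(\xi,n\xi)+e^{2\pi in\xi}b(\xi)| .$$

It follows that

$$\mathcal S(u_n)\to\mathcal S_\infty:=\int_{\mathbb R}\int_0^1H\big(W(\xi,\theta)+e^{2\pi i\theta}b(\xi),v(\xi)\big)\,d\theta\,d\xi .\tag{20}$$

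Indeed, for finitely many cells the integrand is continuous, periodic in $\theta$, and dominated by an integrable function of $\xi$. In that case (20) is ordinary periodic averaging. Discarding the cells with $|k|>k_0$ changes $\mathcal S(u_n)^{1/q}$ and $\mathcal S_\infty^{1/q}$ by at most $\|w\|_{L^p(|x|>k_0N)}$, by the Hausdorff–Young inequality on $\mathbb R$ and on $\mathbb R\times\mathbb Z$. This proves (20) in general.

It remains to show that $\mathcal S_\infty<\mathcal S(u)$. Let $\langle\cdot\rangle$ denote the mean over $|h|\le1/(2N)$. In (20), substitute $\theta=N(\xi-h)$ and then replace $\xi$ by $\xi+h$. The function $\xi\mapsto W(\xi+h,N\xi)$ is the Fourier transform of $e^{-2\pi ihd}w$. Let $\zeta_h$ be the Fourier transform of $(e^{-2\pi ihd}-1)w$, and put

$$X:=(z,v),\qquad Y_h:=(e^{2\pi iN\xi}\Delta_hb,\,0),\qquad Z_h:=(\zeta_h,\Delta_hv).$$

Then

$$\mathcal S(u)=\int H(X)\,d\xi,\qquad\mathcal S_\infty=\Big\langle\int H(X+Y_h+Z_h)\,d\xi\Big\rangle .$$

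We first remove $Z_h$. By (19) and the bounds for $b'$ and $v'$,

$$\|Y_h\|_p+\|Z_h\|_q\le C_jM^{1/q}/N .$$

The functions $X,Y_h,Z_h$ are bounded by $C$ in $L^q$. Outside $I$ we have $Y_h=0$, while on $I$ both $X$ and $X+Y_h$ are close to $(c,c)$. Thus $X+Y_h\in\mathcal C$ and $|DH(X+Y_h)-DH(X)|\le C|Y_h|$ everywhere. By (4) and Hölder's inequality,

$$\mathcal S_\infty\le\Big\langle\int H(X+Y_h)\Big\rangle+\int DH(X)\langle Z_h\rangle+C_j\frac{M^{2/q}}{N^2}.$$

The middle term equals

$$\int f\,w\,\langle\cos(2\pi hd)-1\rangle\,dx+\int\partial_vH(X)\,\langle\Delta_hv\rangle\,d\xi .$$

Its modulus is at most $CN^{-2}(\|d\,f\|_q\|d\,w\|_p+\|v''\|_q)$. Using (19) once more, we obtain

$$\mathcal S_\infty-\mathcal S(u)\le\Big\langle\int_I\big(H(X+Y_h)-H(X)\big)\Big\rangle+C_j\frac{M^{2/q}}{N^2}.\tag{21}$$

Now insert (18) with $\theta=N\xi$, taking $t=\tau_M(\xi+h)$ and $t=\tau_M(\xi)$. After a shift of the integration variable, the leading terms contribute

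$$\varepsilon^q\int\tau_M^q\big(\mu-|\cos2\pi N\xi|^q\big)\,d\xi=-\frac{\varepsilon^q}MQ(N/M)\le-\frac{c_Q}2\,\varepsilon^q\frac M{N^2}.$$

By Taylor's formula, the remainders contribute at most

$$\varepsilon^q\rho(\varepsilon)\int\big(|\langle\Delta_h\tau_M\rangle|+\langle|\Delta_h\tau_M|^2\rangle\big)\,d\xi\le C\varepsilon^q\rho(\varepsilon)\frac M{N^2}.$$

Here we used that $\tau_M''$ is a measure of total variation $4M$ and that $\|\tau_M'\|_2^2=2M$.

We take $\varepsilon$ so small that $C\rho(\varepsilon)\le c_Q/4$. Then (21) becomes

$$\mathcal S_\infty-\mathcal S(u)\le\frac1{N^2}\Big(C_jM^{2/q}-\frac{c_Q}4\varepsilon^qM\Big).$$

Since $q>2$, the right-hand side is negative for $M\ge M_0$, with $M_0$ independent of $N$. In both cases $\mathcal T_\alpha(u_n)<\mathcal T_\alpha(u)$ for large $n$, a contradiction. □

The data $v^\delta$ are attainable: they are the Fourier modulus of a real Schwartz function. Also, $\|u_0\|_p=\varepsilon M^{-1/q}\|K_1\|_p$ can be made arbitrarily small.

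**Corollary 5.3. (Dependence on the Constraint)** *Let $v,u_0,\alpha$ be as in Theorem 5.2.*

1. *Let $\mathcal D_1\subset\mathcal D_2\subset\cdots$ be nonempty compact sets whose union is dense in $L^p_{\mathbb R}(\mathbb R)$. If $u_n$ minimizes (1) over $\mathcal D_n$, then $(u_n)$ has no norm convergent subsequence.*
2. *For every finite $L$ there is a minimizer $u_L$ of (1) over $u_0+L^p(-L,L)$. For any choice of these minimizers and all large $L$, there are $\sigma_L=\pm1$ and $N_L$ with*

$$\|u_L-u_0-\sigma_LcG(\cdot-N_L)\|_p\le\delta,\qquad|N_L|\to\infty\quad\text{as }L\to\infty .$$

*Proof.* The sequence in assertion 1 is a minimizing sequence of the continuous functional (1). A norm limit would be a minimizer.

In assertion 2, existence follows from weak compactness, pointwise convergence of the Fourier transforms and Fatou's lemma. Proposition 4.2 gives the representation, with centred functions $w_L$.

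Suppose that $N_L$ stays bounded along a sequence $L\to\infty$. Dividing (12) by $|h|$ and letting $h\to0$ shows that $\|xw_L\|_p$ stays bounded. By Hölder's inequality, the functions $u_L-u_0$ then have uniformly small tails in $L^1$. Along a weakly convergent subsequence, their Fourier transforms therefore converge pointwise. Since $(u_L)$ is a minimizing sequence, Fatou's lemma shows that its weak limit minimizes (1). This contradicts Theorem 5.2. □

**Remark 5.4.** The range of Theorem 5.2 is delimited as follows.

1. *The theorem is false for $p=2$.* Among real functions with a prescribed even Fourier modulus $m\ge0$, a closest one to $u_0$ has Fourier transform $m\hat u_0/|\hat u_0|$, with phase $1$ where $\hat u_0=0$ (cf. [11]). It remains to minimize the convex, coercive functional $\|m-v\|_2^s+\alpha\|m-|\hat u_0|\|_2^2$ over a closed convex cone. A minimizer always exists.

2. *Non-existence cannot hold on an open set of reference elements.* For fixed $v$ and $\alpha$, the functional (1) has a minimizer for a residual set of $u_0\in L^p$. This follows from the theory of perturbed optimization problems [1, 5, 7], since $L^p$ is uniformly convex and the misfit is continuous and nonnegative.

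3. *There are counterexamples for $s=1$ as well.* The condition $s>1$ was used only to obtain $0<c<1$. For $s=1$ this holds if $\alpha_0>A_p^2/(2y_0)$. Multiplying $u$, $u_0$ and $v$ by a common factor then gives a counterexample for every $\alpha>0$, with data near a multiple of $G$.

**Remark 5.5.** We compare the result with earlier work.

1. Blaschke, Engl, Grever and Klibanov [3] proved stability and convergence for phase retrieval of time-limited functions and in a weighted Hilbert space. The paper [8] uses a compact subset of $L^p$. Both settings prevent a pulse from escaping to infinity. Corollary 5.3 shows that this escape does occur when the restriction is relaxed. We are not aware of an earlier example in which (1) fails to attain its infimum for $1<p<2$.

2. Loss of compactness through translations is the subject of Lions' concentration-compactness method [10]. Stra, Svela and Trapasso [12] studied a related functional built on the Wigner distribution, which is also not weakly semicontinuous. They computed the limiting interference of separating pulses through the mean of a power of $|\cos|$, and proved that optimizers exist. Our limit (20) rests on the same averaging. Non-existence comes from the sign of the correction at finite distance. Lifting a function to $\mathbb R\times\mathbb Z$ also appears in [4].

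3. Theorem 5.2 does not contradict the convergence rates of [8], whose assumptions guarantee the existence of minimizers. Our reference element depends on $\alpha_0$ and $\delta$, and we do not claim a source condition for it. We also leave open whether $\|u-u_0\|_p$ always attains its minimum over the real solutions of $|\hat u|=v$.
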